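# The Price of Bandit Information for an Individual Loss Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit linear optimization, a learner repeatedly picks a point of a finite set $D\subset\mathbb R^n$ and sees only the value, at that point, of a linear loss fixed by an oblivious adversary. The standard bound on the expected regret after $T$ rounds is $O(\sqrt{nT\ln|D|})$, and it is tight on the hypercube. We show that the dimension and size of $D$ can be replaced by those of the decisions still *in contention*. Let $S_t(g)$ be the set of decisions that have not trailed the leader by more than $g$ before round $t$, and let

$$\Psi=\max_{t\le T}\ \sup_{g>0}\ \min\Big\{g,\ \frac{t\,\operatorname{rank}(S_t(g))\,\ln|S_t(g)|}{g}\Big\}.$$

We give an algorithm, knowing only $D$ and $T$, whose expected regret on every loss sequence is $O(\min\{\sqrt{nT\ln|D|},\ \Psi\ln^6T\})$. This yields gap-dependent, polylogarithmic regret with no statistical assumption. For example, if a constant fraction of the rounds at the start are i.i.d. with a fixed gap, the regret is polylogarithmic in $T$ however the sequence continues. A lower bound shows that the dependence on $g$ is correct.

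## 1 Introduction

In online linear optimization with bandit feedback, the learner chooses $x_t\in D\subset\mathbb R^n$ on round $t$. She pays $L_t\cdot x_t\in[0,1]$ and observes nothing else about the loss vector $L_t$. The main theorem of Dani, Hayes and Kakade [2007] bounds the expected regret of their Geometric Hedge algorithm by $\ln|D|\sqrt{nT}+2n^{3/2}\sqrt T$. Bubeck et al. [2012] improved this to $O(\sqrt{nT\ln|D|})$, which matches the $\Omega(n\sqrt T)$ lower bound for the hypercube.

These bounds charge the learner for all of $D$ on every round, even when most decisions have long since fallen behind. This paper proves a bound that charges for each decision according to how far it has trailed. The bound is never worse than that of Bubeck et al. by more than a constant factor, and it can be exponentially smaller as a function of $T$. Table 1 lists some consequences, writing $\kappa(S)=\operatorname{rank}(S)\ln|S|$ and $\kappa=\kappa(D)$.

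| Loss sequence | Earlier bound | This paper |
|---|---|---|
| Arbitrary | $\sqrt{\kappa T}$ | $\boldsymbol{\Psi}$, which is at most $\sqrt{\kappa T}$ |
| I.I.D. with gap $\Delta$ | $\kappa/\Delta$ | $\kappa/\Delta$ |
| I.I.D. with gap $\Delta$ for $\alpha T\le T/2$ rounds, then arbitrary | $\sqrt{\kappa T}$ | $\boldsymbol{\kappa/(\alpha\Delta)}$ |
| All decisions but one trail by $\Delta t-E$ at each time $t$ | $\sqrt{\kappa T}$ | $\boldsymbol{\kappa/\Delta+\sqrt{\kappa E/\Delta}}$ |
| All decisions outside an unknown set $S$ trail by $\Delta t$ | $\sqrt{\kappa T}$ | $\boldsymbol{\sqrt{\kappa(S)T}+\kappa/\Delta}$ |

Table 1: Expected regret for general finite decision sets, with powers of $\ln T$ omitted. New results are in bold, and one algorithm attains the whole last column. Outside the i.i.d. row, we know of no earlier guarantee that follows from the stated condition alone and beats the worst-case rate.

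Two lines of work already go below the worst-case rate. The first replaces $T$ by the loss of the best decision, or by the variation of the losses [Ito et al., 2020, Bubeck et al., 2019]. These bounds remain of order $\sqrt T$ when the losses are noisy. The second gives "best of both worlds" algorithms [Lee et al., 2021, Dann et al., 2023, Zhao and Tan, 2026]. Their fast rates require losses that are stochastic, or close to it in a round-by-round sense. On i.i.d. losses they have better logarithmic factors than we do, and some have finer instance-dependent constants. Our bound depends only on the running sums of the losses.

Conditions on running sums have been studied in other bandit problems, and that work is closest to ours. Seldin and Slivkins [2014] and Pogodin and Lattimore [2019] consider $K$ arms, one of which leads by a linearly growing margin. Their guarantees are asymptotic, or take effect after a long gap-dependent delay. Podimata and Slivkins [2021] adapt to the near-optimal arms of an adversarial Lipschitz bandit, at rates no faster than $\sqrt T$.

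Two issues must be addressed. The first is that a decision which has fallen behind is seldom explored, so its total loss is poorly known, and it may come back. We never try to recover the missing accuracy. Instead, once the learner has a large lead over a decision, she keeps a constant fraction of that lead permanently. The second issue is that exploration must follow a shrinking set of contenders, and an adversary can exploit a changing exploration distribution. We therefore make each exploration distribution a low-regret learner itself.

Several ingredients are borrowed. Monitoring poor arms at a gap-dependent rate is due to Bubeck and Slivkins [2012], and using negative regret as a reserve appears in Auer and Chiang [2016]. Exponential weights with individual learning rates and an additive normalizer come from Bubeck et al. [2017]. The combination of entropy and log-determinant regularizers is from Zimmert and Lattimore [2022]. Our estimator is a regularized form of that of Dani et al. [2007], and our lower bound adapts the argument of Lattimore [2015].

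Our concern is the achievable regret. The algorithm solves $O(\ln T)$ convex programs in at most $|D|$ variables per round, and we have not optimized the constants or the power of $\ln T$.

Section 2 defines the problem and the quantity $\Psi$. Section 3 presents the algorithm and its analysis. Section 4 gives lower bounds.

## 2 Preliminaries

Let $D$ be a finite set spanning $\mathbb R^n$, with $|D|\ge2$, and let $T\ge2$. Before play begins, the adversary fixes *admissible* loss vectors $L_1,\dots,L_T$, meaning that $0\le L_t\cdot x\le1$ for all $x\in D$. On round $t$ the learner plays $x_t\in D$ and observes $\ell_t=L_t\cdot x_t$. Let $u$ be a best decision in hindsight. It is not random, and the regret is

$$R=\sum_{t=1}^T L_t\cdot(x_t-u).$$

An infinite compact decision set can be replaced by a net with $\ln|D|=O(n\ln(nT))$ at an additive cost of $1$.

We take a barycentric spanner [Awerbuch and Kleinberg, 2004] as our basis, for instance $n$ elements of $D$ with the largest absolute determinant. Then $e_1,\dots,e_n\in D\subset[-1,1]^n$, so $\|x\|_2^2\le n$ for $x\in D$ and $\|L_t\|_2^2\le n$. We write $\mathbb E_t$ for expectation given the first $t-1$ rounds. For functions on $D$, put $\langle p,f\rangle=\sum_xp(x)f(x)$ and $M(p)=\sum_xp(x)xx^\top$. The notation $O^*$ hides powers of $\ln(nT)$.

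The *deficit* of $x$ is the largest amount by which it has trailed so far:

$$G_t(x)=\max_{0\le s\le t}\ \max_{y\in D}\ \sum_{r=1}^sL_r\cdot(x-y).$$

The *contenders* at tolerance $g$ are $S_t(g)=\{x\in D:G_{t-1}(x)\le g\}$. This set shrinks with $t$. A decision that leaves it never returns, even if it goes on to win.

Let $\kappa(S)=\operatorname{rank}(S)\ln|S|$, with $\kappa(S)=0$ when $|S|\le1$, and define

$$\Psi=\max_{1\le t\le T}\ \sup_{g>0}\ \min\{g,\ t\,\kappa(S_t(g))/g\}.$$

Since $S_T(T)=D$ and $\min\{g,Q/g\}\le\sqrt Q$, we have

$$\min\{T,\ n\ln|D|\}\le\Psi\le\sqrt{nT\ln|D|}.$$

The definition also gives

$$t\,\kappa(S_t(g))\le\Psi g\qquad\text{for all }t\le T\text{ and }g>\Psi.\tag{1}$$

If $n\ln|D|>T$, then every algorithm has $R\le T\le\Psi$. For the upper bounds we may therefore assume $n\ln|D|\le T$. This implies $n\le2T$ and $\kappa(D)\le\Psi$.

## 3 Upper Bounds

### 3.1 The Algorithm

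Set $\lambda=\lceil25\ln T\rceil$, $W=2^\lambda$ and $\xi=1/(nT^2W)$. An *epoch* begins at each round $s=1,2,4,\dots$ and lasts at most $s$ rounds. There are at most $\lambda-1$ epochs, and

$$\lambda\ge18,\qquad W\ge2T,\qquad \ln(1+n/\xi)\le\ln(5T^4)+\lambda\ln2\le\lambda.$$

The algorithm stores three numbers for each decision $x$:

- The *lead* $c(x)$ is the estimated total loss of $x$, minus an offset common to all decisions.
- The *level* $w(x)$ is a power of two that never decreases.
- The *floor* $f(x)$ limits how far the lead can fall.

It also stores a *base* $b$, a nondecreasing power of two with $b\le w(x)$ for all $x$.

At the first round $s$ of an epoch, it records the sets $A_w=\{x:w(x)\le w\}$ for $w=2,4,\dots,W$. For nonempty $A_w$ it sets

$$k_w=\operatorname{rank}(A_w),\qquad\Lambda_w=2\ln|A_w|+2\lambda,\qquad\eta_w=\Lambda_w/w.$$

These stay fixed during the epoch. A power of two $b'$ is *sufficient* if

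$$b'w\ge180\lambda^3k_w\Lambda_w(s+w)\qquad\text{for all levels }w\text{ with }b'\le w\le W\text{ and }|A_w|\ge2.\tag{2}$$

Once the base $b$ is chosen, call a level $w\in[b,W]$ *contested* if $|A_w|\ge2$. The top level $W$ is always contested. A decision whose current level is not contested is *lone*. Because the sets $A_w$ are nested, an epoch has at most one lone decision. It is lone during an initial segment of the epoch, and has the lowest level throughout that segment.

The *weight* of $x$ is

$$p(x)=\exp\big(-\eta_{w(x)}(c(x)-f(x))\big).$$

To *reset* $x$ is to set $f(x)\leftarrow c(x)-w(x)$, which makes its weight $e^{-\Lambda_{w(x)}}$.

Each contested level has an exploration rate and a regularizer:

$$\rho_w=\frac{b}{\lambda^2w},\qquad\psi_w(\pi)=\frac1{\eta_w}\sum_x\pi(x)\ln\pi(x)-\frac w{k_w}\ln\det\big(I+M(\pi)/\xi\big).$$

On distributions over $A_w$, the function $\psi_w$ is convex and takes values in $[-(\lambda+1)w,0]$.

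---

**Algorithm** LAYEREDHEDGE$(D,T)$

Set $b\leftarrow2$, and $c(x)\leftarrow0$, $w(x)\leftarrow2$ for all $x\in D$.

**for** $t\leftarrow1$ **to** $T$

1. If an epoch begins, record its parameters and find the least sufficient $b'\ge b$. If $\lambda b'>\sqrt{nT\ln|D|}$, **halt**. Otherwise set $b\leftarrow b'$, raise all levels below $b$ to $b$, and reset every decision.

2. Let $A^t_w=\{x:w(x)\le w\}$. For each contested $w$ with $A^t_w\neq\emptyset$, let $\pi^t_w$ minimize $\langle\pi,c\rangle+\psi_w(\pi)$ over distributions on $A^t_w$. Summing over these levels, put
$$r_t(x)=\sum_w\rho_w\pi^t_w(x)+\lambda^{-2}\mathbf 1\{x\text{ is lone}\}.$$

3. Add a common number $\delta_t$ to all leads, so that the resulting weights $p_t$ make $q_t=p_t+r_t$ a probability distribution.

4. Play $x_t\sim q_t$ and observe $\ell_t$. For each $x$, with $w=w(x)$, put
$$C^t_w=\xi I+\sum_{y\in A^t_w}q_t(y)yy^\top,\qquad\widehat\ell_t(x)=\mathbf 1\{x_t\in A^t_w\}\,\ell_t\,x^\top(C^t_w)^{-1}x_t.$$
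Let $\beta_t=\widehat\ell_t(a)$ if there is a lone decision $a$, and $\beta_t=0$ otherwise. Add $\widehat\ell_t(x)-\beta_t$ to each $c(x)$.

5. *Promote* each $x$ with $c(x)>40\lambda w(x)$, doubling $w(x)$ until $c(x)\le40\lambda w(x)$. If some level exceeds $W$, **halt**. Otherwise reset the promoted decisions.

---

Step 3 is well defined: $r_t$ has mass at most $3/\lambda^2<1$, and the total weight decreases continuously from $\infty$ to $0$ as $\delta_t$ increases.

After halting, the learner uses EXP2 with John's exploration for the remaining $T'$ rounds. By Theorem 4 of Bubeck et al. [2012], that algorithm has expected regret at most $2\sqrt{3nT'\ln|D|}$ on every admissible sequence.

Our main result is the following.

**Theorem 3.1.** *There is an absolute constant $C$ such that, on every sequence of admissible loss vectors, Layered Hedge satisfies*

$$\mathbb ER\le\min\big\{73\sqrt{nT\ln|D|},\ \ C\,\Psi\ln^6T\big\}.$$

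### 3.2 With Growing Deficits

**Corollary 3.2.** *Suppose that $\Delta:D\to[0,1]$ and $E\ge1$ satisfy $G_t(x)\ge t\Delta(x)-E$ for all $t\le T$ and $x\in D$. Let $D_\gamma=\{x:\Delta(x)\le\gamma\}$. Let $H$ be the maximum of $\kappa(D_\gamma)/\gamma$ over the positive values $\gamma$ of $\Delta$, or $0$ if there are none. Then*

$$\mathbb ER=O^*\big(\sqrt{T\kappa(D_0)}+H+\sqrt{HE}\big).$$

*Proof.* Fix $t$ and $g$, and let $m=\min\{g,t\kappa(S_t(g))/g\}$. If $S_t(g)\subseteq D_0$, then $m\le\sqrt{T\kappa(D_0)}$.

Otherwise let $\gamma>0$ be the largest value of $\Delta$ on $S_t(g)$. Then $t\gamma\le g+2E$, so $t\kappa(S_t(g))\le H(g+2E)$. This gives $m^2\le Hm+2HE$, and hence $m\le H+\sqrt{2HE}$. Now apply Theorem 3.1. □

The last two rows of Table 1 are special cases. For the two stochastic rows, suppose the first $\alpha T$ loss vectors are i.i.d. Suppose also that each $x\ne x^*$ has mean loss exceeding that of $x^*$ by $\mu(x)\ge\mu_0>0$, and put $\mu(x^*)=0$. By Hoeffding's lemma,

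$$\exp\Big(-\mu(x)\sum_{r\le t}\big(L_r\cdot(x-x^*)-\mu(x)/2\big)\Big)$$

is a supermartingale for $t\le\alpha T$. Put $E=\ln(|D|T)/\mu_0$. By Ville's inequality, with probability at least $1-1/T$ we have $G_t(x)\ge t\mu(x)/2-E$ for all $x$ and all $t\le\alpha T$.

Deficits never decrease, so the corollary applies with $\Delta=\alpha\mu/2$, whatever the later losses are. The expected regret is thus $O^*(n\ln|D|/(\alpha\mu_0))$.

Localizing the factor $\ln|D|$ can save a further polynomial factor. Consider i.i.d. losses on the hypercube, where a vertex at Hamming distance $j$ from the optimum has gap $\varepsilon j/n$. The Hamming ball of radius $j$ has $\kappa=O^*(nj)$. The corollary then gives $O^*(n^2/\varepsilon)$, whereas $n\ln|D|/\mu_0$ is of order $n^3/\varepsilon$.

### 3.3 Analysis of Layered Hedge

We first bound the regret in terms of the base, and then bound the base in terms of $\Psi$.

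Let $\sigma\le T$ be the number of rounds played before halting. Whether $t\le\sigma$ is determined before $x_t$ is drawn. We use the following notation:

- $w_t(x)$ is the level of $x$ during Steps 2–4 of round $t$.
- $c_t$ is the vector of leads at the end of round $t$, with $c_0=0$.
- $b^*$ and $w^*$ are the base and the level of $u$ at the end of round $\sigma$.

The change in the leads during round $t$ is

$$d_t=c_t-c_{t-1}=\widehat\ell_t-\beta_t+\delta_t.$$

Within an epoch, put $h_w=45\lambda k_w/\rho_w$ for contested $w$, and $h_w=\lambda^2$ for the other levels $w\ge b$. Then $h_w$ is nondecreasing in $w$. For contested $w$, condition (2) says that $\eta_wh_w(s+w)\le w/4$. In particular,

$$\eta_wh_w\le\tfrac14,\qquad s\,\eta_wh_w\le\tfrac w4,\qquad h_w\le\tfrac w4.\tag{3}$$

The first lemma controls the leads and the estimates.

**Lemma 3.3.** *(a) Whenever Step 2 begins, and whenever a round ends, every $x$ satisfies*

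$$-4\lambda b\le18\lambda w(x)-22\lambda b\le c(x)\le40\lambda w(x).$$

*(b) For $t\le\sigma$, $x\in D$ and $w=w_t(x)$,*

$$|\widehat\ell_t(x)|\le h_w,\qquad\mathbb E_t\widehat\ell_t(x)^2\le x^\top(C^t_w)^{-1}x\le h_w,\qquad|\mathbb E_t\widehat\ell_t(x)-L_t\cdot x|\le1/T.$$

*Proof.* We prove both parts together by induction on time. Suppose (a) holds when Step 2 of round $t$ begins. Take a contested $w$ with $A_w^t\ne\emptyset$, and write $\pi=\pi^t_w$ and $\tau(y)=y^\top(\xi I+M(\pi))^{-1}y$.

The entropy term gives $\pi$ full support on $A^t_w$. By first-order optimality,

$$c(y)+\eta_w^{-1}\ln\pi(y)-(w/k_w)\tau(y)$$

is constant on $A^t_w$, and so equals its own $\pi$-average. By (a), leads in $A^t_w$ differ by at most $44\lambda w$. The entropy of $\pi$ is at most $\ln|A_w|\le\eta_ww$, and $\langle\pi,\tau\rangle\le\operatorname{rank}M(\pi)\le k_w$. It follows that

$$\tau(y)\le(44\lambda+2)k_w\le45\lambda k_w.$$

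Since $C^t_w\succeq\rho_w(\xi I+M(\pi))$, we obtain

$$y^\top(C^t_w)^{-1}y\le h_w\qquad\text{for all }y\in A^t_w.\tag{4}$$

If instead $w$ is the level of a lone decision $a$, then $A^t_w=\{a\}$ and $q_t(a)\ge\lambda^{-2}$, so (4) holds again.

The first bound in (b) follows from (4) and Cauchy–Schwarz. Abbreviating $C^t_w$ to $C_w$, the other two follow from

$$\mathbb E_t\widehat\ell_t(x)^2\le x^\top C_w^{-1}(C_w-\xi I)C_w^{-1}x\le x^\top C_w^{-1}x$$

and

$$|\mathbb E_t\widehat\ell_t(x)-L_t\cdot x|=\xi\,|x^\top C_w^{-1}L_t|\le\sqrt{h_w\,\xi n}\le1/T,$$

where we used $h_w\le h_W\le W$.

We turn to (a). Step 5 enforces the upper bound, and raising levels preserves it. The leftmost inequality holds because $w(x)\ge b$.

For the middle inequality, consider $x$ at level $w$. After Step 3 its weight is at most $1$, so $c(x)\ge f(x)$. Step 4 changes its lead by $0$ if it is lone, and otherwise by at most $2h_w\le w$. Thus its lead is never more than $2w$ below its value at the latest reset. There are at most $\lambda$ resets while $x$ stays at level $w$: one on entry and one per epoch. So during this stay its lead is never more than $2\lambda w$ below its value on entry.

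If $w(x)>b$, then $x$ entered its current level by promotion, with lead above $20\lambda w(x)$. Hence $c(x)\ge18\lambda w(x)$.

If $w(x)=b$, go back to the latest promotion of $x$, or to the start of the game. Its lead was then nonnegative, and has since fallen by at most $2\lambda(b+b/2+\cdots)\le4\lambda b$. □

The next two lemmas treat the two parts of $q_t=p_t+r_t$. Define

$$V_t=\sum_x\eta_{w_t(x)}\,p_t(x)\big(\widehat\ell_t(x)-\beta_t\big)^2,\qquad V'_t=\sum_w\rho_w\eta_w\big\langle\pi^t_w,\widehat\ell_t^{\,2}\big\rangle,$$

where the second sum is over the levels used in Step 2.

**Lemma 3.4.** $\displaystyle\sum_{t\le\sigma}\langle p_t,d_t\rangle\le1+\sum_{t\le\sigma}V_t.$

*Proof.* We track the potential $\Phi=\sum_xp(x)/\eta_{w(x)}\ge0$, taken to be $0$ before the first reset.

As a function of the shift in Step 3, $\Phi$ is convex, with derivative $-\sum_xp_t(x)$ at $\delta_t$. So Step 3 changes $\Phi$ by at most $-\delta_t\sum_xp_t(x)$.

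In Step 4, Lemma 3.3 and (3) give $\eta_{w_t(x)}|\widehat\ell_t(x)-\beta_t|\le1/2$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$, this step changes $\Phi$ by at most $-\langle p_t,\widehat\ell_t-\beta_t\rangle+V_t$. The two steps together change $\Phi$ by at most $-\langle p_t,d_t\rangle+V_t$.

Every other change of a level or learning rate, up to the last execution of Step 4, comes with a reset. A reset at level $w$ replaces a nonnegative term of $\Phi$ by

$$e^{-\Lambda_w}/\eta_w\le2^\lambda e^{-2\lambda}/|A_w|^2.$$

An epoch has at most $|A_w|$ resets at level $w$. All resets together therefore add at most $\lambda^22^\lambda e^{-2\lambda}\le1$. Summing the changes proves the lemma. □

**Lemma 3.5.** $\displaystyle\sum_{t\le\sigma}\langle r_t,d_t\rangle\le46\lambda b^*+10\lambda w^*+\sum_{t\le\sigma}V'_t.$

*Proof.* Applying Lemma 3.3 to $u$ gives

$$\delta_t=c_t(u)-c_{t-1}(u)-\big(\widehat\ell_t(u)-\beta_t\big)\le(40\lambda+4\lambda+1)w^*\le45\lambda w^*.\tag{5}$$

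Fix an epoch starting at $s\le\sigma$ and a contested level $w$. This level is used in Step 2 on an interval of rounds $s,\dots,s'$. Let $F_t(c)$ be the minimum of $\langle\pi,c\rangle+\psi_w(\pi)$ over distributions on $A^t_w$.

The regularizer is negative entropy divided by $\eta_w$, plus a convex function. The optimality of $\pi_w^t$ therefore gives, for every distribution $\pi$ on $A^t_w$,

$$\langle\pi,c_{t-1}\rangle+\psi_w(\pi)\ge F_t(c_{t-1})+\eta_w^{-1}\mathrm{KL}(\pi\|\pi^t_w).$$

Add $\langle\pi,d_t\rangle$ and minimize over $\pi$. Since $d_t-\widehat\ell_t$ is constant, and $\eta_w|\widehat\ell_t|\le1/4$ on $A^t_w$,

$$F_t(c_t)-F_t(c_{t-1})\ge-\eta_w^{-1}\ln\big\langle\pi^t_w,e^{-\eta_wd_t}\big\rangle\ge\langle\pi^t_w,d_t\rangle-\eta_w\big\langle\pi^t_w,\widehat\ell_t^{\,2}\big\rangle.$$

The sets $A^t_w$ shrink with $t$, so $F_t(c_t)\le F_{t+1}(c_t)$ for $t<s'$. The left sides thus sum to at most $F_{s'}(c_{s'})-F_s(c_{s-1})$. By Lemma 3.3, (5) and the range of $\psi_w$,

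$$F_{s'}(c_{s'})\le40\lambda w+45\lambda w^*+w,\qquad F_s(c_{s-1})\ge-4\lambda w-(\lambda+1)w.$$

Hence

$$\sum_{t=s}^{s'}\langle\pi^t_w,d_t\rangle\le46\lambda w+45\lambda w^*+\eta_w\sum_{t=s}^{s'}\big\langle\pi^t_w,\widehat\ell_t^{\,2}\big\rangle.\tag{6}$$

Now suppose $a$ is lone on rounds $s,\dots,s''$. On those rounds it has the lowest level, which is at most $w^*$, and Step 4 leaves its lead unchanged. Therefore

$$\sum_{t=s}^{s''}d_t(a)=c_{s''-1}(a)+\delta_{s''}-c_{s-1}(a)\le90\lambda w^*.\tag{7}$$

Multiply (6) by $\rho_w$ and (7) by $\lambda^{-2}$, and add. We have $\sum_w\rho_ww\le b^*/\lambda$ and $\sum_w\rho_w\le2/\lambda^2$. Apart from the terms $V'_t$, the epoch thus contributes at most $46b^*+180w^*/\lambda$. There are fewer than $\lambda$ epochs, and $180\le10\lambda$. □

Combining these lemmas bounds the regret up to the halting time.

**Lemma 3.6.** $\displaystyle\mathbb E\sum_{t\le\sigma}L_t\cdot(x_t-u)\le\mathbb E\big[69\lambda b^*-8\lambda w^*\big].$

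*Proof.* Because $q_t$ is a distribution and $d_t-\widehat\ell_t$ is constant,

$$\sum_{t\le\sigma}\big(\langle q_t,\widehat\ell_t\rangle-\widehat\ell_t(u)\big)=\sum_{t\le\sigma}\langle q_t,d_t\rangle-c_\sigma(u).$$

Lemma 3.3(a) gives $c_\sigma(u)\ge18\lambda w^*-22\lambda b^*$. By Lemmas 3.4 and 3.5, the right side is at most

$$1+68\lambda b^*-8\lambda w^*+\sum_{t\le\sigma}(V_t+V'_t).$$

By Lemma 3.3(b), the expectation of the left side is within $2$ of $\mathbb E\sum_{t\le\sigma}L_t\cdot(x_t-u)$.

It remains to bound the variance terms. The lone decision contributes nothing to $V_t$, and $\mathbb E_t\beta_t^2\le\lambda^2$. For contested $w$, since $p_t\le q_t$,

$$\sum_{x:\,w_t(x)=w}p_t(x)\,\mathbb E_t\widehat\ell_t(x)^2\le\operatorname{tr}\big((C^t_w)^{-1}(C^t_w-\xi I)\big)\le k_w.$$

So level $w$ contributes to $\mathbb E_t(V_t+V'_t)$ at most

$$2\eta_w(k_w+\lambda^2)+\rho_w\eta_wh_w\le2\lambda\rho_w\eta_wh_w.$$

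By (3), its contribution over an epoch is at most $\lambda\rho_ww/2\le b^*/(2\lambda)$. Summing over levels and epochs gives

$$\sum_{t\le\sigma}\mathbb E_t(V_t+V'_t)\le\lambda b^*/2.$$

Finally, $3\le\lambda b^*/2$. □

We next show that a decision at a low level really is a contender.

**Lemma 3.7.** *There is an event $\mathcal G$ of probability at least $1-T^{-25}$ on which, for all $t\le\sigma$ and $x,y\in D$,*

$$\Big|c_t(x)-c_t(y)-\sum_{r\le t}L_r\cdot(x-y)\Big|\le5\lambda\max\{w_t(x),w_t(y)\}.\tag{8}$$

*On $\mathcal G$, every set recorded at the start of a round $s$ satisfies $A_w\subseteq S_s(54\lambda w)$.*

*Proof.* Condition on the history at the start $s$ of an epoch. Fix a contested $w$ and an ordered pair $x\ne y$ in $A_w$. Consider the rounds $t\le\sigma$ of this epoch on which $\max\{w_t(x),w_t(y)\}=w$. Whether a round qualifies is known before $x_t$ is drawn.

On these rounds, $X_t=\widehat\ell_t(x)-\widehat\ell_t(y)$ satisfies $\eta_w|X_t|\le1/2$ and $\mathbb E_tX_t^2\le4h_w$. Consequently

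$$\mathbb E_t\exp\big(\eta_w(X_t-\mathbb E_tX_t)\big)\le\exp(4\eta_w^2h_w).$$

By Ville's inequality and (3), except with probability $e^{-\Lambda_w}$, all partial sums of $X_t-\mathbb E_tX_t$ over these rounds are at most

$$\Lambda_w/\eta_w+4s\eta_wh_w\le2w.$$

Take a union bound over the ordered pairs in $A_w$, and then over levels and epochs. The total failure probability is at most $\lambda^2e^{-2\lambda}\le T^{-25}$. Let $\mathcal G$ be the event that no failure occurs.

For $x\ne y$, the level $\max\{w_t(x),w_t(y)\}$ is always contested, and it is nondecreasing in $t$. Summing over epochs and levels therefore bounds the random error by $4\lambda\max\{w_t(x),w_t(y)\}$. The bias adds at most $2$. This proves (8).

Now evaluate the levels and the base at the end of round $t$. By (8) and Lemma 3.3(a),

$$\sum_{r\le t}L_r\cdot(x-y)\le40\lambda w(x)-\big(18\lambda w(y)-22\lambda b\big)+5\lambda\big(w(x)+w(y)\big)\le54\lambda w(x),$$

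where the last step uses $w(x),w(y)\ge b$. Levels never decrease, so $x\in A_w$ implies $G_{s-1}(x)\le54\lambda w$. □

We can now prove the main theorem.

*Proof of Theorem 3.1.* Write $U=\sqrt{nT\ln|D|}$, so that $U\le T$. The test in Step 1 of the first round is deterministic. If the algorithm halts there, its expected regret is at most $2\sqrt3\,U$. Otherwise $\lambda b^*\le U$ always, and Lemma 3.6 gives

$$\mathbb ER\le69U+2\sqrt3\,U\le73U.$$

This proves the first bound.

For the second, suppose $\mathcal G$ holds, and consider Step 1 at a round $s$. Let $w\ge40000\lambda^5\Psi$ be a level with $|A_w|\ge2$. We have three estimates:

- $k_w\Lambda_w\le4\lambda\kappa(A_w)$, since $\ln|A_w|\ge\ln2$.
- $s\,\kappa(A_w)\le54\lambda w\Psi$, by Lemma 3.7 and (1).
- $w\,\kappa(A_w)\le w\,\kappa(D)\le w\Psi$.

Together they give

$$180\lambda^3k_w\Lambda_w(s+w)\le180\lambda^3\cdot4\lambda\cdot55\lambda w\Psi\le40000\lambda^5\Psi w.$$

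Thus every power of two that is at least $40000\lambda^5\Psi$ is sufficient. On $\mathcal G$, the value $b'$ found in Step 1 therefore never exceeds $\bar b=80000\lambda^5\Psi$.

If $\lambda\bar b>U$, the first bound already gives $\mathbb ER\le73\lambda\bar b$. So suppose $\lambda\bar b\le U$. Then on $\mathcal G$ the algorithm never halts in Step 1. By Lemma 3.6,

$$\mathbb ER\le\mathbb E\big[69\lambda b^*-8\lambda w^*+T\,\mathbf 1\{\sigma<T\}\big].\tag{9}$$

If $\mathcal G$ holds and the algorithm halts in Step 5, then $c_\sigma(x)>40\lambda W$ for some $x$. By (8),

$$c_\sigma(u)\ge35\lambda W-T\ge20\lambda W,$$

so $w^*\ge W/2\ge T$. The negative term in (9) then pays for all remaining rounds.

The bracket in (9) is therefore at most $69\lambda\bar b$ on $\mathcal G$. Off $\mathcal G$ it is at most $70T$. Hence $\mathbb ER\le69\lambda\bar b+1$. In both cases, $\mathbb ER=O(\Psi\ln^6T)$. □

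## 4 Lower Bounds

### 4.1 With Many Contenders

Dani et al. [2007, Theorem 4.3] show that the regret on the hypercube is $\Omega(n\sqrt T)$ when $T$ is at least of order $n^2$. There both the rank and the logarithm of the size are of order $n$. Removing either factor from $\kappa$ would give regret $O^*(\sqrt{nT})$, so both are needed.

The history of the deficits is also needed, since the final standings do not suffice. In the $n$-arm problem with $T\ge2n$, use the first $T/2$ rounds to force regret $\Omega(\sqrt{nT})$ [Auer et al., 2002]. Afterwards give loss $0$ to the best arm so far and loss $1$ to the rest. Every other arm finishes at least $T/2$ behind, yet the regret is still $\Omega(\sqrt{nT})$.

### 4.2 With a Large Head Start

The quantity $\Psi$ charges $t\kappa/g$ for decisions that trail by $g$, even when $g$ is far above the worst-case regret. The following family shows that this charge is unavoidable.

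**Example 4.1.** Let $D=\{e_1,\dots,e_n\}$ with $n\ge2$. For an integer $1\le g\le T$, let $\mathcal F_g$ consist of all admissible sequences whose first $g$ loss vectors equal $(0,1,\dots,1)$.

For a tolerance $g'<g$, the set $S_t(g')$ has more than one element only when $t\le g'+1$. Such tolerances contribute at most $2n\ln n$ to $\Psi$. Tolerances $g'\ge g$ contribute at most $Tn\ln n/g$. Hence every sequence in $\mathcal F_g$ has $\Psi\le2Tn\ln n/g$, and Layered Hedge has expected regret $O^*(nT/g)$ on it.

**Theorem 4.2.** *Let $\sqrt{nT}\le g\le T/16$. Every bandit algorithm has expected regret at least $(n-1)T/(2048g)$ on some sequence in $\mathcal F_g$.*

*Proof.* Put $\varepsilon=4g/T\le1/4$ and $T'=T-g\ge15T/16$. Suppose the expected regret is at most $B=(n-1)/(512\varepsilon)$ on all of $\mathcal F_g$. This is the bound in the statement, and $B\le g$.

Define a distribution $P_0$ on $\mathcal F_g$ as follows. After round $g$, arm $1$ has loss $1/2$, and the other arms have independent Bernoulli losses with mean $1/2+\varepsilon$. For $i\ge2$, let $P_i$ be the same except that arm $i$ has mean $1/2-\varepsilon$. Let $N_i$ count the plays of arm $i$ after round $g$.

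Comparing with arm $1$ under $P_0$ gives $\varepsilon\sum_{i\ge2}\mathbb E_{P_0}N_i\le B$. So some $i$ satisfies

$$\mathbb E_{P_0}N_i\le\frac1{512\varepsilon^2}\le\frac{T'}8.$$

Each such play contributes at most $16\varepsilon^2$ to the relative entropy between the laws of the learner's history under $P_0$ and $P_i$. That relative entropy is therefore at most $1/32$. By Pinsker's inequality, the total variation distance is at most $1/8$, and so $\mathbb E_{P_i}N_i\le T'/4$.

Comparing with arm $i$ under $P_i$, the expected regret is at least

$$-g+\varepsilon\cdot\frac{3T'}4\ge-g+\frac{45}{16}g>B,$$

a contradiction. □

With full information, one can have constant regret to a designated arm and $O^*(\sqrt T)$ regret to all others [Even-Dar et al., 2008]. The regret on $\mathcal F_g$ is then $O(1)$ once $g$ exceeds $\sqrt T$ by a polylogarithmic factor. In that range, the whole cost $nT/g$ is a price of bandit information.
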